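# The Price of Forgetting: Minimax Regret for Sliding-window Streaming Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the sliding-window streaming bandits of Braverman, Wang, Wang and Zhou, $n$ arms arrive in a stream, only the latest $W$ are valid, and each arrival comes with a prescribed budget of pulls. We determine how the regret depends on the number $m$ of arms that fit in memory. When the $T$ pulls are spread evenly and $n\ge 2W$, the minimax regret is

$$\Theta\Big(\sqrt{nT}+\Big(1-\frac mW\Big)\Big(n^{1/3}T^{2/3}+\frac Tm\Big)\Big)$$

for every $1\le m\le W$, with absolute constants. For arbitrary budgets, an explicit functional of the budget sequence characterizes the minimax regret up to constant factors in regret and memory, apart from a start-up term. This holds for $C\log^*W\le m\le W/4$, and the iterated logarithm is necessary. Indeed, with $O(1/\varepsilon^2)$ pulls *per arrival*, keeping an $\varepsilon$-best arm takes $\Theta(\min\{\log^*n,1/\varepsilon\})$ memory even if no arm expires. Constant memory is known to suffice when the same number of pulls can be scheduled freely.

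## 1 Introduction

Streaming multi-armed bandits (MABs) model a learner that sees arms one at a time and can store only a few of them [AW20]. Braverman, Wang, Wang and Zhou [BWWZ26] recently added recency to this model. An arm expires $W$ arrivals after it appears. The stream advances on its own clock, so the learner must make exactly $T_t$ pulls after the $t$-th arrival. Each pull is compared with the best arm that is currently valid.

They proved that regret $\Omega(T/W^2)$ is unavoidable when less than half of the window fits in memory. They achieved regret $O(\sqrt{WnT})$ by storing the whole window. They also sketched a strategy with $O(1/\varepsilon)$ memory and regret $O(\varepsilon T+n\varepsilon^{-2}\log n)$. These bounds leave polynomial gaps, and they say little about memory between $W/2$ and $W$ or about the effect of uneven budgets on a small memory. The central question of the model therefore remains open:

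> Given the memory size and the budgets, what is the smallest achievable regret?

### 1.1 Our contributions

**Equal budgets.** Our main result answers the question for every memory size.

> **Result 1** (Theorem 3). With equal budgets and $n\ge 2W$, the minimax regret with memory $m$ is $\Theta\big(\sqrt{nT}+(1-m/W)(n^{1/3}T^{2/3}+T/m)\big)$.

The table shows the resulting regimes, with $\tau=T/n$.

| Memory | Minimax regret |
|---|---|
| $m\le\min\{\tau^{1/3},W/2\}$ | $T/m$ |
| $\tau^{1/3}\le m\le W/2$ | $n^{1/3}T^{2/3}$ |
| $m=W-k$, with $k\le W/2$ | $\sqrt{nT}+(k/W)\,n^{1/3}T^{2/3}+kT/W^2$ |
| $m=W$ | $\sqrt{nT}$ |

Thus $\tau^{1/3}$ slots are as good as $W/2$ slots, however long the window is. The regret per pull vanishes exactly when $\tau\to\infty$ and $1/m-1/W\to0$. The rate $T/W^2$ is already the price of missing a single slot.

**Arbitrary budgets.** Uneven budgets create a further obstacle, because arms may arrive while there are too few pulls to examine them.

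> **Result 2** (Theorem 4). For every budget sequence and $C\log^*W\le m\le W/4$, the minimax regret is the sum of three explicit costs: examining arms, storing too few of them, and lacking pulls when they arrive. The bounds match up to constant factors in regret and memory, apart from the first $W$ epochs.

**Paced exploration.** The iterated logarithm comes from the separation between arrivals and pulls. Assadi and Wang [AW20] find an $\varepsilon$-best arm with $O(n/\varepsilon^2)$ pulls and $O(\log^*n)$ memory. Jin et al. [JHTX21] reduced the memory to a constant by occasionally spending many pulls on one arrival. We show that such bursts are necessary if the arm is to be kept in memory.

> **Result 3** (Corollary 1). With $O(1/\varepsilon^2)$ pulls per arrival, the memory needed to keep an $\varepsilon$-best arm is $\Theta(\min\{\log^*n,1/\varepsilon\})$.

**Our techniques.** The algorithms cut the stream into cells of nearly equal expiration time and keep one champion per cell. Champions are found by a tournament whose tests are spread over time. Its tower of levels comes from the $O(\log^*n)$-memory algorithm of [AW20], and its rounding of empirical means comes from the buckets of [BWWZ26]. A level-dependent offset prevents rounding errors from accumulating. For memory close to $W$ we examine only a random fraction of the arms, as in [HYZ25, CHZ25].

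The $T/m$ lower bound sharpens the decreasing-means construction of [BWWZ26]. For the $T^{2/3}$ term we use an excellent arm that is about to expire. It plays the role of the late excellent arm in streaming lower bounds [MPK21, Wan23]. A nearly full memory can evade the usual argument with one hidden good arm, by discarding only the oldest arms. We therefore hide many good arms along a decreasing sequence of means. The $\log^*n$ lower bound uses nested intervals, each of which ties up a further slot.

**Additional related work.** Without expiration and with freely scheduled pulls, the single-pass regret is $\Theta(n^{1/3}T^{2/3})$ for moderate memory [Wan23]. He, Ye and Zhang [HYZ25] obtained the factor $1-m/n$ up to logarithms, and Chen, He and Zhang [CHZ25] studied the underlying retention problem. Playing among changing sets of arms is the sleeping bandit problem [KNS10], for which we adapt MOSS [AB09]. In [BGWWZ26] the window slides over days and the set of experts is fixed, which is a different problem.

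## 2 Problem Definition and Preliminaries

**Definition 1** (Model). Arm $i\in[n]$ gives independent rewards in $[0,1]$ with mean $\mu_i$. The valid arms in epoch $t$ are $V_t=[t-W+1,t]\cap[n]$. At the start of epoch $t$, an algorithm with memory $m$ chooses its accessible set $A_t$, subject to

$$t\in A_t\subseteq(A_{t-1}\cup\{t\})\cap V_t,\qquad |A_t|\le m,\qquad A_0=\emptyset .$$

It then makes $T_t$ adaptive pulls from $A_t$. It knows $n,W,m$ and the budgets, and it may remember any statistics.

We count the arriving arm, so our $m$ corresponds to $m-1$ stored arms in [BWWZ26]. We also give every arrival an epoch. The $n-W+1$ epochs used there are obtained by setting the other budgets to zero.

**Definition 2** (Regret). Let $\mu_t^*=\max_{i\in V_t}\mu_i$. Pulling arm $i$ in epoch $t$ costs $\mu_t^*-\mu_i$, and the regret is the total cost. The minimax regret $R^*(m)$ is the infimum over randomized algorithms of the supremum over instances of the expected regret.

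Write $T(I)=\sum_{t\in I}T_t$ and $T=T([n])\ge1$, with $T_t=0$ for $t>n$. An arm is *$\varepsilon$-best* in epoch $t$ if its mean is at least $\mu_t^*-\varepsilon$. The letters $c,C$ and all asymptotic notation hide only absolute constants. Logarithms are natural, and $\log^*$ is taken to be at least one. Standard information inequalities are listed in Appendix A.

## 3 A Lower Bound for Paced Exploration

We begin with the obstacle created by per-epoch budgets alone.

**Theorem 1.** *Let $W\ge n$, $K\ge1$ and $\varepsilon\le1/(16m)$. Suppose that an algorithm with memory $m$ makes at most $K/\varepsilon^2$ pulls per epoch. Suppose also that, on every instance, $A_n$ contains an $\varepsilon$-best arm with probability at least $3/4$. Then*

$$\log^*n\le 2m+\log^*(1200Km^2).$$

The idea is that an arm can be discarded only once. A long stream therefore has a short interval in which the best arm is extremely unlikely to be discarded. That interval has too few pulls to overturn this behavior, even if we put better arms inside it. We then repeat the argument within the interval.

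*Proof.* Put $r=2m$, $a=Kr^2$ and $L_r=1$. For $j<r$ put

$$N_j=\lceil e^{136aL_{j+1}}\rceil,\qquad L_j=1+N_jL_{j+1}.$$

Then $300aL_j\le e^{300aL_{j+1}}$, so $\log^*L_1\le r+\log^*(300a)$. It suffices to derive a contradiction from $n\ge L_1$.

We construct intervals $I_1\supset\dots\supset I_r$ with $|I_j|=L_j$, starting from $I_1=[L_1]$. Call the first arm of $I_j$ *king $j$*. In instance $j$ all arms are Bernoulli, king $i$ has mean $1/2+2i\varepsilon$ for each $i\le j$, and every other arm has mean $1/2$. Let $\mathbb P_j$ be the law of the run on instance $j$.

Given $I_j$, split the positions after its king into $N_j$ intervals of length $L_{j+1}$. Say that the king is *lost* at the first time after its arrival at which it is not accessible. Under $\mathbb P_j$, one of these intervals contains the time of loss with probability at most $1/N_j$. Take that interval as $I_{j+1}$.

Instances $r$ and $j$ differ only inside $I_{j+1}$. Restricted to the history up to the end of this interval,

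$$\mathrm{KL}(\mathbb P_r\|\mathbb P_j)\le \frac{K}{\varepsilon^2}L_{j+1}\cdot4(2r\varepsilon)^2=16aL_{j+1}.$$

By (A2),

$$\mathbb P_r(\text{king $j$ is lost during }I_{j+1})\le\frac{16aL_{j+1}+\log2}{\log N_j}\le\frac18 .$$

Before $I_{j+1}$ the two runs have the same law. King $j$ is the only $\varepsilon$-best arm at the end of instance $j$, so it is lost before $I_{j+1}$ with probability at most $1/4$.

Hence, on instance $r$, the expected number of kings missing in the epoch of king $r$ is at most $3r/8$. But at least $r-m=r/2$ are always missing. ∎

## 4 A Sliding-Window Algorithm for Paced Exploration

The algorithm takes integer *rates* $s_u\ge0$, a *resolution* $\eta\in(0,1]$, and a partition of $[n]$ into intervals of length at most $W$, called *cells*. A cell is *live* at time $t$ if its first arm lies in $V_t$.

Put $b_0=1$ and $b_{\ell+1}=b_\ell\,2^{\lceil\sqrt{b_\ell}\rceil}$. Arms move through containers in the order $Q_0,P_0,Q_1,P_1,\dots$. They are tested in $Q_\ell$ and wait in $P_\ell$.

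> **Algorithm 1: TOURNAMENT.** In epoch $u$:
>
> 1. Discard the arms of cells that are no longer live. Put arm $u$ in $Q_0$.
> 2. Pull each arm of $Q_0\cup Q_\ell$ exactly $s_u$ times, where $\ell\ge1$ is the unique level with $u\equiv2^{\ell-1}\pmod{2^\ell}$.
> 3. For each $\ell\ge0$ with $b_\ell\mid u$, in increasing order:
>    - Give each arm of $Q_\ell$ the new *score* $\eta\lfloor Y/\eta-2^{-\ell}\rfloor$ and move it to $P_\ell$. Here $Y$, its *level-$\ell$ estimate*, is its average reward while in $Q_\ell$, or $0$ if it was not pulled.
>    - Then, if $\ell\ge1$, move all arms of $P_{\ell-1}$ to $Q_\ell$.
> 4. While possible, discard an arm for which another arm of its cell, in the same or a later container, has at least as high a score.
> 5. If a cell has fully arrived and only one of its arms remains, *retire* that arm: remove it from its container but keep it in memory.

The *champion* of a cell is its remaining arm of highest score.

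**Theorem 2.** *Suppose that at most $\Lambda$ cells are live at any time. Then TOURNAMENT has the following properties.*

*(a) It makes at most $3s_u$ pulls in epoch $u$.*

*(b) Its memory is at most $\Lambda+O(\log^*W)$. If all cells have equal length, except that the last may be shorter, its memory is also at most $2\Lambda+6/\eta+13$.*

*(c) Let arm $i\le t$ belong to a cell that is live at $t$ and has first arm $a$. Let $j$ be the champion of this cell at the end of epoch $t$. Then*

$$\mathbb E(\mu_i-\mu_j)_+\le2\eta+C/\sqrt s,\qquad\text{where } s=\min_{a\le u\le t}s_u .$$

*This holds whatever rewards the other cells return.*

The proof is in Appendix B.

**Corollary 1.** *Fix a sufficiently large absolute constant $K$, and let $W\ge n$ and $0<\varepsilon\le1$. With at most $K/\varepsilon^2$ pulls per epoch, the least memory for which $A_n$ can be guaranteed to contain an $\varepsilon$-best arm with probability $3/4$ is $\Theta(\min\{\log^*n,1/\varepsilon\})$.*

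*Proof.* The lower bound is Theorem 1. For the upper bound we may take $W=n$. Use one cell, $\eta=\varepsilon/16$ and $s_u=\lfloor K/(3\varepsilon^2)\rfloor$, and apply Markov's inequality to Theorem 2(c). ∎

## 5 Regret Minimization in Sliding-Window Streaming MABs

### 5.1 Equal budgets

**Theorem 3.** *Let $W\ge2$, $n\ge2W$ and $T_1=\dots=T_n=\tau\ge1$. For every $1\le m\le W$,*

$$R^*(m)=\Theta\Big(T\Big[\tau^{-1/2}+\Big(1-\frac mW\Big)\Big(\tau^{-1/3}+\frac1m\Big)\Big]\Big).$$

The first term is the cost of learning among the accessible arms. The second is the cost of deciding which arms to discard while a better arm is still valid. The third would remain even if the means were known, since a discarded arm can become the best one after others expire. The proof is in Appendix C.

### 5.2 Arbitrary budgets

Split time into *frames* $J_r=(rW,(r+1)W]$ for $r\ge0$, and put $B_r=T(J_r)$. For an integer $1\le h\le W$ define:

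- $\psi(B)=\min\{B,\;W^{1/3}B^{2/3}\}$;
- $\operatorname{tail}_h(J_r)$, the total budget of $J_r$ after its $h$ largest epochs are removed;
- $d_h(t)=\max_I\min\{1,\sqrt{h/T(I)}\}$, where $I$ ranges over the intervals of length $h$ in $V_t$, and $d_h(t)=0$ if there are none.

The cost of frame $r$ is

$$\Phi_r(h)=\psi(B_r)+\frac{\operatorname{tail}_h(J_r)}h+\sum_{t\in J_r}T_t\,d_h(t).$$

The first two terms generalize $n^{1/3}T^{2/3}$ and $T/m$. The last says that the accuracy at time $t$ is limited by the most poorly funded stretch of $h$ arrivals in the window.

**Theorem 4.** *For every budget sequence and every $m$ with $C\log^*W\le m\le W/4$,*

$$c\sum_{r\ge1}\Phi_r(4m)\;\le\;R^*(m)\;\le\;C\sum_{r\ge0}\Phi_r(\lfloor m/8\rfloor).$$

*The lower bound holds for all $1\le m\le W/4$.*

The proof is in Appendix D.

**Remark 1.** The start-up term satisfies $\Phi_0\le3B_0$. If pulls begin only when the first window is full, this term can be included in the lower bound. In that case $B_0=T_W$. Hiding one arm of reward $1$ at random among $W-1$ arms of reward $0$ forces regret at least $3T_W/4$.

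**Remark 2.** The order $\log^*W$ in the hypothesis cannot be lowered. Take $n=W$, $m=\lfloor(\log^*W)/3\rfloor$ and $\varepsilon=1/(16m)$. Give each epoch $s=K/\varepsilon^2$ pulls, except that the last receives $B\to\infty$. The sum in the upper bound is $(1+o(1))B/\sqrt s$. For any fixed integer $K$ and large $W$, Theorem 1 gives $R^*(m)\ge\varepsilon B/4=(\sqrt K/4)\,B/\sqrt s$.

## 6 Conclusion and Future Work

With equal budgets, the memory–regret trade-off of sliding-window streaming MABs is now known up to absolute constants. For arbitrary budgets, it remains to remove the constant-factor slack in memory, to treat the first frame exactly, and to cover $m>W/4$. It would also be interesting to know whether Theorem 1 survives when the learner only has to name a good arm and need not store it.

## References

- [AB09] J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT 2009.
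- [AW20] S. Assadi and C. Wang. Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits. STOC 2020.
- [BGWWZ26] V. Braverman, S. Garg, C. Wang, D. P. Woodruff and S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533.
- [BWWZ26] V. Braverman, C. Wang, L. Wang and S. Zhou. Online learning with recency: algorithms for sliding-window streaming multi-armed bandits. arXiv:2606.08977.
- [CHZ25] H. Chen, Y. He and C. Zhang. On the problem of best arm retention. arXiv:2504.11866.
- [HYZ25] Y. He, Z. Ye and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. SODA 2025.
- [JHTX21] T. Jin, K. Huang, J. Tang and X. Xiao. Optimal streaming algorithms for multi-armed bandits. ICML 2021; corrected version arXiv:2410.17835.
- [KNS10] R. Kleinberg, A. Niculescu-Mizil and Y. Sharma. Regret bounds for sleeping experts and bandits. Machine Learning, 2010.
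- [LS20] T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- [MPK21] A. Maiti, V. Patil and A. Khan. Multi-armed bandits with bounded arm-memory: near-optimal guarantees for best-arm identification and regret minimization. NeurIPS 2021.
- [Wan23] C. Wang. Tight regret bounds for single-pass streaming multi-armed bandits. ICML 2023.

## Appendix A: Technical Preliminaries

**Information inequalities.** A history includes the algorithm's random bits. The divergence between the histories of two instances is the sum over arms of the reward divergence times the expected number of pulls under the first instance [LS20, Lemma 15.1]. We also use Pinsker's inequality and the standard bounds

$$\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(q))\le\frac{(p-q)^2}{q(1-q)},\tag{A1}$$

$$\mathbb Q(E)\le\frac{\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2}{\log(1/\mathbb P(E))},\tag{A2}$$

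$$\mathbb E_{\mathbb P}\Big(\sqrt{d\mathbb Q/d\mathbb P}-1\Big)^2\le\mathrm{KL}(\mathbb P\|\mathbb Q).\tag{A3}$$

**Lemma A.1.** *In a null instance, let $I$ be a set of $q$ arms with law $\mathrm{Bern}(1/2)$. Fix $\Delta\le1/4$ and a moment of the run. Suppose that the expected number of pulls of $I$ before this moment is at most $q/(32\Delta^2)$. Let $F_i\in[0,1]$, for $i\in I$, be functions of the history at that moment with $\sum_iF_i\le q/2$. If a uniformly random arm $\theta\in I$ is raised to $\mathrm{Bern}(1/2+\Delta)$, then $\mathbb EF_\theta\le3/4$.*

*Proof.* One pull of the raised arm contributes divergence $-\frac12\log(1-4\Delta^2)\le4\Delta^2$. By Pinsker's and Jensen's inequalities, the total variation distance from the null, averaged over $\theta$, is at most $1/4$. Under the null, $\mathbb EF_\theta\le1/2$. ∎

We call a raised arm a *needle*.

**Playing among accessible arms.** The next lemma is a variant of the analysis of MOSS [AB09].

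**Lemma A.2.** *A fixed sequence of at most $B$ nonempty sets, containing at most $N$ arms in total, is revealed online. One pull is made from each set. There is a policy, depending only on $N$ and $B$, whose expected regret against the best arm of each set is $O(\min\{B,\sqrt{NB}\})$.*

*Proof.* We may assume $\sigma=B/N\ge1$. An arm with $u$ previous pulls has index equal to its empirical mean plus $\beta(u)=\sigma^{1/4}u^{-3/4}$. Unpulled arms have infinite index. The policy pulls an arm of highest index.

Let $e_i(u)$ be the absolute error of the first $u$ samples' average for arm $i$. Doob's inequality gives $\mathbb E\max_{v\le u<2v}e_i(u)^4=O(v^{-2})$. Put $Z_i=\sup_u(e_i(u)-\beta(u))_+$. Sum over powers of two $v$, using $(x-b)_+\le x^4/b^3$ when $v\le\sigma$. This gives

$$\mathbb EZ_i\le C\sum_{v\le\sigma}\sigma^{-3/4}v^{1/4}+C\sum_{v>\sigma}v^{-1/2}=O(\sigma^{-1/2}).$$

First pulls cost at most $N$ in total. Suppose that $i$ is best in the current set and that $j$ is chosen after $u\ge1$ earlier pulls. Then

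$$\mu_i-\mu_j\le Z_i+e_j(u)+\beta(u)\le Z_i+2\sigma^{-1/2}+\xi_j(u),$$

where $\xi_j(u)=e_j(u)+\beta(u)$ for $u\le\sigma$, and $\xi_j(u)=\sigma^{3/2}e_j(u)^4$ otherwise. Each pair $(j,u)$ occurs at most once, and $\sum_u\mathbb E\xi_j(u)=O(\sqrt\sigma)$. The regret is therefore $O(B/\sqrt\sigma+N\sqrt\sigma)$. ∎

## Appendix B: The Complete Details for Results in Section 4

We prove Theorem 2.

**Pulls and memory.** The *span* of a container is the set of indices it would hold if nothing were ever discarded or retired and the stream extended to all integers. At the end of an epoch, the spans of $P_0,Q_1,P_1,\dots$ are consecutive intervals going back in time, some of them possibly empty. For $\ell\ge1$ the span of $Q_\ell$ has length $b_\ell$. The length of the span of $P_\ell$ is a multiple of $b_\ell$ smaller than $b_{\ell+1}$.

After Step 4, a container holds at most one arm from each cell. If a cell lies inside one span, its arm is retired in Step 5. At most two other cells meet that span, so each container holds at most two arms. This proves (a).

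An arm in $P_\ell$ or $Q_{\ell+1}$ has spent $b_\ell$ epochs in $Q_\ell$, so $b_\ell\le W$. Only $O(\log^*W)$ levels satisfy this. There are at most $\Lambda$ retired arms, which gives the first bound in (b).

Now let the cells have length $L$, and let $\ell^*$ be the largest level with $b_{\ell^*}\le L$. A cell with three remaining arms contains the entire nonempty span of the middle arm's container. That container is therefore $P_{\ell^*}$ or an earlier one. The spans before $P_{\ell^*}$ have total length at most $2\sum_{\ell\le\ell^*}b_\ell\le4L$, so they meet at most five cells. The span of $P_{\ell^*}$, if nonempty, lies inside at most one cell.

Thus at most six cells have more than two remaining arms. The remaining arms of a cell have distinct scores, and there are at most $1/\eta+2$ possible scores. Counting the arriving arm, the memory is at most $2\Lambda+6(1/\eta+2)+1$.

**Accuracy.** The treatment of a cell depends only on its own rewards. Fix the cell of $i$ and assume $s\ge1$.

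Consider the level-$\ell$ estimates of this cell that are completed by time $t$, within $4b_{\ell+1}$ epochs of $i$ or of $t$. Let $Z_\ell$ be their largest absolute error, or $0$ if there are none. There are at most $18b_{\ell+1}/b_\ell$ possible completion times, with at most one estimate each. The tested arm is determined when its test begins. A completed test uses a deterministic number, at least $sb_\ell/2^\ell$, of fresh samples. Hoeffding's inequality and a union bound give

$$\mathbb EZ_\ell\le C\sqrt{\frac{2^\ell\log(36b_{\ell+1}/b_\ell)}{sb_\ell}}=O\big(2^{\ell/2}b_\ell^{-1/4}s^{-1/2}\big).\tag{B1}$$

Place a token on arm $i$ when it receives its first score, which is at least $\mu_i-Z_0-2\eta$. When the token's holder is discarded in Step 4, pass the token to the arm responsible. Such a pass neither lowers the token's score nor moves it to an earlier container. The token stops if its holder is retired.

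The token spends at most $b_k$ epochs in each of $P_{k-1}$ and $Q_k$. It is therefore in $P_\ell\cup Q_{\ell+1}$ only during $[i,i+4b_{\ell+1}]$. Any arm in these two containers was scored in the preceding $2b_{\ell+1}$ epochs. Hence every level-$\ell$ estimate carried by the token is covered by $Z_\ell$.

The token's score can fall only when its holder is rescored from level $\ell$ to level $\ell+1$. This happens at most once for each $\ell$. Let $Y,Y'$ be the two estimates, and put $x=(Y-Y')/\eta$ and $\alpha=2^{-\ell-1}$. The score falls by at most $\eta\lceil x-\alpha\rceil$. If $x\le\alpha$, it does not fall. Otherwise $\lceil x-\alpha\rceil\le x-\alpha+1\le x/\alpha$. The fall is thus at most $2^{\ell+1}(Z_\ell+Z_{\ell+1})$.

At time $t$, the champion $j$ has at least the token's score. Its estimate is also covered by some $Z_\ell$: either $j$ is retired and holds the token, or it was scored within $2b_{\ell+1}$ epochs of $t$. A score never exceeds its estimate, so

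$$\mu_i-\mu_j\le2\eta+5\sum_{\ell\ge0}2^\ell Z_\ell .$$

Since $\sum_\ell2^{3\ell/2}b_\ell^{-1/4}<\infty$, inequality (B1) proves (c). ∎

## Appendix C: The Complete Details for Results in Section 5.1

Throughout this appendix, $k=W-m$.

### C.1 The upper bound

Our algorithms use *screening* pulls to choose the sets $A_t$. They give all other pulls to the policy of Lemma A.2, which keeps its own samples. Conditional on the screening process, the sequence of sets offered to that policy is fixed. The expected regret is therefore at most

$$\mathbb E[\text{number of screening pulls}]+\sum_tT_t\,\mathbb E\Big[\mu_t^*-\max_{i\in A_t}\mu_i\Big]+(\text{regret in Lemma A.2}).\tag{C1}$$

With equal budgets the last term is $O(\sqrt{nT})$. This settles $m=W$, where no screening is needed.

Let $M(x,t)=\max_{x\le i\le t}\mu_i$, with an empty maximum equal to $0$. Adding the same arms to two sets cannot increase the difference of their maxima. Hence

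$$M(x,t)-M(y,t)\le M(x,p)-M(y,p)\qquad(x\le y\le p+1,\ p\le t).\tag{C2}$$

The *expiration loss* at $t$ is $\mu_t^*$ minus the best mean among the arrived arms of live cells. It can be positive only if $t-W+1$ is an arm that is not first in its cell. In that case we charge epoch $t$ to this cell. The total budget charged to a cell $[a,e]$ is its *exposure*, $\sum_{x=a+1}^eT_{x+W-1}$.

**Lemma C.1.** *For consecutive cells of total length at most $W$, the budget-weighted expiration loss charged to them is at most their largest exposure.*

*Proof.* Let $p$ be the last arm of these cells. Every charged epoch is at least $p$. By (C2), the loss in an epoch charged to $[a,e]$ is at most $M(a,p)-M(e+1,p)$. These differences are nonnegative and sum to at most one. ∎

**Small memory: $k>W/20$.** We need regret $O(T\tau^{-1/3}+T/m)$. This is trivial if $m<30$ or $\tau<6$. Otherwise, run TOURNAMENT with cells of length $L$, where

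$$L=\lceil8W/m\rceil,\qquad\eta=24/m,\qquad s_u=\lfloor\tau^{2/3}/3\rfloor .$$

Here $\Lambda\le m/8+1$, so the memory is at most $m/2+15\le m$. Each epoch uses at most $\tau^{2/3}\le\tau$ screening pulls.

The cells form $O(n/W)$ groups as in Lemma C.1, and each exposure is at most $(L-1)\tau$. The total expiration loss is thus $O(T/m)$. The best arm of the live cells in epoch $t$ is either arm $t$ or is covered by Theorem 2(c) at time $t-1$. The remaining loss is therefore $O(1/m+\tau^{-1/3})$ per pull, and (C1) gives the claim.

**Large memory: $1\le k\le W/20$.** Put $D=\lfloor W/(k+2)\rfloor$ and choose a uniformly random residue modulo $D$. Pair each arm $i<n$ in this residue class with arm $i+1$. Pull each paired arm $s=\lceil\tau^{2/3}\rceil\le\tau$ times on arrival. After epoch $i+1$, discard the empirically worse member of the pair. Keep all other arms until they expire.

At the start of any epoch $t\ge W$, the window contains at least $\lfloor(W-2)/D\rfloor\ge k$ completed pairs. Hence $|A_t|\le m$. Up to time $W$ the size $|A_t|$ is nondecreasing, so the memory bound always holds.

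Screening uses $O(ns/D)$ pulls. Regard the pairs and the unpaired arms as cells. The best arm of the live cells at time $t$ is one of two fixed arms, according to whether the oldest valid arm is excluded. It is therefore paired with probability at most $4/D$. Given the pairing, the expected loss from a comparison is at most $1/\sqrt s$.

The expected expiration loss at $t\ge W$ is at most

$$\frac{M(t-W+1,t)-M(t-W+2,t)}D .$$

By (C2), these terms sum to at most $1/D$ over any $W$ consecutive epochs. So (C1) is

$$O\Big(\sqrt{nT}+\frac1D\Big(T\tau^{-1/3}+\frac TW\Big)\Big).$$

Since $1/D=O(k/W)$, the upper bound follows. ∎

### C.2 The lower bound

Cut the stream into $\lfloor n/(2W)\rfloor\ge n/(4W)$ segments of length $2W$, and draw the segments independently. Unspecified arms have reward zero. These include the last $W$ arms of every segment, so no nonzero arm is valid outside its own segment. Number the positions of a segment $1,\dots,2W$. We give three bounds on its regret.

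**(i) Regret $\Omega(W\sqrt\tau)$.** Let the first $q=\lfloor W/2\rfloor+1\ge2$ arms be $\mathrm{Bern}(1/2)$, with a random needle of height $\Delta=1/(8\sqrt\tau)$. Up to the end of epoch $W$ they receive at most $W\tau\le q/(32\Delta^2)$ pulls. Apply Lemma A.1, with $F_i$ the fraction of the pulls in epochs $q,\dots,W$ that go to arm $i$. The regret is at least $\Delta W\tau/8$.

**(ii) Regret $\Omega(k\tau/m)$.** Give arm $i\le W$ the deterministic reward $(W+1-i)/W$. In epoch $x+W-1$, for $x\in[W]$, the best arm is $x$. No accessible arm is better than the first element of $A_W$ at or after $x$.

The set $A_W$ contains $W$ and cuts $[W]$ into at most $m$ intervals, of lengths $g_j$, each ending in an element of $A_W$. By Cauchy–Schwarz the regret is at least

$$\frac\tau W\sum_j\binom{g_j}2\ge\frac\tau2\Big(\frac Wm-1\Big)=\frac{k\tau}{2m}.$$

**(iii) Regret $\Omega(k\tau^{2/3})$.** If $k/W<\tau^{-1/3}$, this follows from (i). If $k=1$ and $\tau^{-1/3}\le1/W$, it follows from (ii). We may therefore assume $k\ge2$ and $\tau^{-1/3}\le k/W$. Set

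$$g=\lfloor k/2\rfloor,\qquad\rho=\frac1{8g},\qquad\Delta=\frac{\tau^{-1/3}}{12}.$$

Arm $1$ has reward $1$. For $2\le i\le W$, draw independent $X_i\sim\mathrm{Bern}(\rho)$, and let arm $i$ be Bernoulli with mean

$$\mu_i=\frac12-\frac{i\Delta}g+2\Delta X_i\in\Big[\frac14,\frac23\Big].$$

The *neighbors* of $i$ are the other arms of $[2,W]$ within distance $g$. Call $i$ *isolated* if $X_i=1$ and $X_j=0$ for all its neighbors $j$. Let $S=[g+1,W]\setminus A_W$, so that $|S|\ge k-g\ge k/2$.

Suppose that $i\in S$ is isolated. In the $g$ epochs whose oldest valid arm lies in $(i-g,i]$, arm $i$ beats every other valid arm by at least $\Delta$. These epochs come after epoch $W$, and they are disjoint for distinct isolated arms. Each isolated arm of $S$ therefore costs at least $g\tau\Delta$.

Let $N_i$ count the pulls of arm $i$ up to the end of epoch $W$. Let $\mathbb P_{i,0}$ and $\mathbb P_{i,1}$ be the laws of the history at that time given $X_i=0$ and $X_i=1$. Their likelihood ratio $\mathcal L_i=d\mathbb P_{i,1}/d\mathbb P_{i,0}$ involves only the samples of arm $i$. Since the likelihood factors over arms, the $X_i$ are independent given the history, with posterior means

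$$\pi_i=\frac{\rho \mathcal L_i}{\rho \mathcal L_i+1-\rho}.$$

Call $i$ *resolved* if $\mathcal L_i\notin[1/2,2]$. Unresolved arms have $\pi_i\in[\rho/2,2\rho]$. Resolved arms have $(\sqrt{\mathcal L_i}-1)^2\ge\max\{1,\mathcal L_i\}/12$. By (A3) and (A1), for both $b=0$ and $b=1$,

$$\mathbb P_{i,b}(i\text{ is resolved})\le12\cdot22\,\Delta^2\,\mathbb E[N_i\mid X_i=0]\le302\,\Delta^2\,\mathbb EN_i .$$

Put $\gamma=302\Delta^2\sum_{i=2}^W\mathbb EN_i$. The expected number of resolved arms is at most $\gamma$. Also,

$$\mathbb E\sum_{i\text{ resolved}}\pi_i=\rho\sum_i\mathbb P_{i,1}(i\text{ is resolved})\le\rho\gamma .$$

The unresolved neighbors of an arm have total posterior mass at most $2g\cdot2\rho=1/2$. Given the history, an unresolved $i\in S$ is thus isolated with probability at least

$$\frac\rho2\Big(\frac12-\sum_{j\text{ a resolved neighbor of }i}\pi_j\Big).$$

Each arm has at most $2g$ neighbors. Summing over $i$, the expected number of isolated arms in $S$ is at least

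$$\frac\rho2\Big(\frac{k/2-\gamma}2-2g\rho\gamma\Big)=\frac{\rho(k-3\gamma)}8 .$$

If $\gamma\le k/6$, the regret is at least $g\tau\Delta\cdot\rho k/16=k\tau\Delta/128$.

Otherwise $\sum_i\mathbb EN_i=\Omega(k/\Delta^2)$. Each of these pulls costs at least $1/3$, because arm $1$ is valid through epoch $W$.

In both cases the regret is $\Omega(k\tau^{2/3})$. Summing the largest of (i)–(iii) over the segments proves Theorem 3. ∎

## Appendix D: The Complete Details for Results in Section 5.2

By appending epochs of budget zero, we may assume that $W$ divides $n$.

### D.1 The upper bound

Let $h=\lfloor m/8\rfloor$ and $\eta=1/T$.

**Cells.** Scan the arms in order, letting arm $1$ start a cell. For $x\ge2$, let $J_r$ contain epoch $x+W-1$. Start a new cell at $x$ in any of the following cases:

- this epoch is the first of $J_r$;
- it is one of the $h$ epochs removed in $\operatorname{tail}_h(J_r)$;
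- adding $x$ to the current cell would make its exposure exceed $\operatorname{tail}_h(J_r)/h$.

Cuts made only for the third reason account for disjoint parts of the tail, each larger than $\operatorname{tail}_h(J_r)/h$. There are fewer than $h$ of them. Each frame therefore produces at most $2h$ cells, of total length at most $W$, and $\Lambda\le4h$. By Lemma C.1, the total expiration loss is at most $\sum_r\operatorname{tail}_h(J_r)/h$.

**Pooling the budgets.** Let $H_j=((j-1)h,jh]$. We run TOURNAMENT with a delay, simulating its epochs $H_j$ during the real epochs $H_{j+1}$. For $u\in H_j\cap J_r$ we use the rate

$$s_u=\Big\lfloor\min\Big\{\frac{T(H_{j+1})}{3h},\ \Big(\frac{B_r+B_{r+1}}W\Big)^{2/3}\Big\}\Big\rfloor .$$

By Theorem 2(a), the simulation fits in the budget $T(H_{j+1})$.

During $H_{j+1}$ we hold the arms remaining after simulated epoch $v=(j-1)h$, together with the arrived arms of $H_j\cup H_{j+1}$. Any of these is dropped when it expires. The memory is at most $6h+O(\log^*W)\le m$. If the simulation asks for an arm that has expired in real time, we answer $0$ without pulling. This does not affect cells that are still live.

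**Regret.** We have $W\lfloor(B/W)^{2/3}\rfloor\le\psi(B)$, and $\psi$ is subadditive. The number of screening pulls is therefore $O(\sum_r\psi(B_r))$.

Fix $t\in H_{j+1}\cap J_r$, and let $i$ be the best arrived arm of the cells live at $t$. If $i>v$, it is accessible. Otherwise, apply Theorem 2(c) at simulated time $v$. Every $u$ in the minimum defining $s$ lies in $V_t$, and so does the whole interval of real epochs in which $u$ was simulated. Moreover $u\in J_{r-1}\cup J_r$. Since losses are at most one,

$$\mathbb E\Big(\mu_i-\max_{i'\in A_t}\mu_{i'}\Big)_+\le\frac2T+C\,d_h(t)+C\min\{1,(W/B_r)^{1/3}\}.$$

Multiplying by $T_t$ and summing gives $O(\sum_r\Phi_r(h))$. The additive constant is absorbed because $\sum_r\psi(B_r)\ge1$.

Finally, restart the policy of Lemma A.2 in each frame, with $N=2W$. Its regret in frame $r$ is $O(\min\{B_r,\sqrt{WB_r}\})=O(\psi(B_r))$. The upper bound follows from (C1). ∎

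### D.2 The lower bound

For each $r\ge1$ and each term of $\Phi_r(4m)$, we give a random instance whose nonzero arms lie in $J_{r-1}\cup J_r$. It forces regret of the order of that term during those two frames. Take the best of the three instances for each $r$.

Independent instances for indices $r$ in one residue class modulo $3$ can be placed in one stream, because the arms of each expire before the next begins. The best residue class then gives the theorem.

**The term $\psi(B_r)$.** Assume $B_r>0$. Choose an interval $J\subseteq J_r$ of length at most $\lceil W/2\rceil$ with $B=T(J)\ge B_r/2$, and let $p$ be its first epoch. Give arm $p-W$ reward $1$. Put $q=\lfloor W/2\rfloor\ge2m$, and let the arms of $I=(p-q,p]$ be $\mathrm{Bern}(1/2)$. All of $I$ is valid throughout $J$. With probability $1/2$, add a random needle to $I$ of height

$$\Delta=\tfrac14\min\{1,(W/B)^{1/3}\}.$$

Without the needle, each pull of $I$ before epoch $p$ costs $1/2$. If the expected number of these pulls exceeds $q/(32\Delta^2)$, the regret is $\Omega(W/\Delta^2)$. Otherwise, Lemma A.1 with $F_i=\mathbf 1[i\in A_p]$ shows that the needle is lost with probability at least $1/4$. The regret is then $\Omega(\Delta B)$. Both quantities are $\Omega(\psi(B_r))$.

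**The tail term.** Let $\lambda=\operatorname{tail}_{4m}(J_r)/(8m)$ and assume $\lambda>0$. We claim that $J_r$ can be partitioned into $2m$ intervals, each of budget at least $\lambda$.

This is clear if $2m$ epochs have budget at least $\lambda$. Otherwise, all such epochs are removed in the tail, so $\sum_{t\in J_r}\min\{T_t,\lambda\}\ge8m\lambda$. Cutting greedily into intervals of truncated budget in $[\lambda,2\lambda)$ gives at least $2m$ intervals, and we merge the surplus.

For $t$ in the $j$-th interval, give arm $t-W+1$ the deterministic reward $(2m+1-j)/(2m)$. These $2m$ groups of arms have all arrived by epoch $rW+1$. The set $A_{rW+1}$ misses at least $m$ of them entirely. If it misses group $j$, every pull in the $j$-th interval costs at least $1/(2m)$. The regret is at least $\lambda/2$.

**The term $\sum_tT_td_{4m}(t)$.** Cut the stream into consecutive *chunks* of length $2m$, and consider those contained in $V_t$ for some $t\in J_r$. Let $\delta(H)$ be $\min\{1,\sqrt{2m/T(H)}\}$ rounded down to a power of two. Every interval of length $4m$ contains a chunk, so

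$$d_{4m}(t)\le3\max_{H\subseteq V_t}\delta(H).$$

All the windows $V_t$ with $t\in J_r$ contain $rW+1$. Divide the chunks into three classes: those before this position, the one containing it, and those after it. Within a class, the sets $\{t\in J_r:H\subseteq V_t\}$ are nested.

Choose the class that maximizes $\sum_{t\in J_r}T_t\delta_t$. Here $\delta_t$ is the largest $\delta(H)$ among its chunks inside $V_t$, or $0$ if there are none. This sum is at least $\frac19\sum_{t\in J_r}T_td_{4m}(t)$. For each value of $\delta$, keep just one chunk of the class, choosing one with the largest set of epochs. By nesting, this does not change any $\delta_t$.

Let the arms of the kept chunks be $\mathrm{Bern}(1/2)$. Independently for each kept chunk $H$, with probability $1/2$, add a random needle of height $\delta(H)/8$.

Fix $t$ with $\delta_t>0$, and let $H\subseteq V_t$ be the kept chunk attaining $\delta_t$. At most two chunks overlap $V_t$ partially. With probability at least $1/8$, these have no needle and $H$ has one. Condition on this event and on the arms outside $H$. The other kept chunks inside $V_t$ have $\delta\le\delta_t/2$. The needle of $H$ therefore beats all other valid arms by at least $\delta_t/16$.

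Before epoch $\max H$, the arms of $H$ receive at most $T(H)\le2m/\delta_t^2$ pulls. Apply Lemma A.1 with $q=2m$ and $F_i=\mathbf 1[i\in A_{\max H}]$. The needle is lost with probability at least $1/4$.

The expected regret in epoch $t$ is thus at least $T_t\delta_t/512$. Summing over $t\in J_r$ completes the proof of Theorem 4. ∎
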